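# Randomization Inference Beyond the Interpolation Threshold: Regression Adjustment with the Ordinary Least Squares Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin's regression adjustment is a standard way to use covariates in randomized experiments, and its guarantees require no outcome model. When covariates outnumber the units in an arm, its natural extension fits the minimum-norm ordinary least squares (OLS) interpolator. Whether this supports randomization inference has been open. We show that the extension can be inconsistent, even with orthogonal covariate vectors. We then prove that a leave-one-out correction is asymptotically normal after studentization. A leave-two-out variance estimator gives confidence intervals that are asymptotically valid uniformly over all bounded potential outcomes. The covariates are fixed and may have any dimension. The only condition on them compares distances to the affine hulls of random subsamples. For ridge and kernel ridge regression, it holds for every covariate matrix, even as the penalty vanishes at a small polynomial rate. We assume neither sparsity nor convergence of the fitted regressions. Under this condition, benign overfitting yields oracle efficiency, but valid inference does not require it.

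**Keywords:** benign overfitting; design-based inference; leave-one-out; regression adjustment; sweep operator.

## 1 Introduction

### 1.1 Regression adjustment with more covariates than units

A regression that fits its training data exactly can still predict well (Bartlett et al., 2020). Shen et al. (2023) asked whether such a fit can also support estimation and inference. Their first example is the estimator of Lin (2013), whose guarantees come from the random assignment alone. They extended it to high dimensions by using the minimum-norm interpolator with a free intercept. The extension was nearly unbiased in their simulations, and they left its theory open.

Existing design-based theory stops short of this regime. With $N$ units and $p$ covariates, Lei and Ding (2021) prove normality for $p=o(N^{2/3})$, up to logarithms, after a bias correction. Higher-order corrections reach every power of $N$ below one (Song, 2025). Lu, Yang and Wang (2025) allow $p$ proportional to, but smaller than, $N$. Results for larger $p$ or flexible learners assume sparsity (Bloniarz et al., 2016), or that the fitted function approaches a deterministic one (Guo and Basse, 2023; Lu, Shi, Liu and Ding, 2025). For the interpolator itself, Song (2026) gives finite-sample intervals whose widths depend on unobserved population quantities.

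The difficulty is that an interpolator need not settle down. Its predictions can vary by a constant amount between assignments, and one unit can move all of them. We develop inference that allows both effects.

### 1.2 Contributions

We first study the geometry of the covariates and then use it for inference. Table 1 gives an overview.

*Geometric results.*

(a) *Failure of the direct extension.* Lin's estimator with the interpolator can be inconsistent when the Gram matrix has condition number two (Proposition 2.1).

(b) *From distances to operator norms.* Suppose each covariate vector lies at a comparable distance from random subsamples slightly smaller and slightly larger than an arm. Then the inverse Gram matrix, the prediction weights and the residual Gram matrix of a random arm all have controlled operator norm (Theorem 3.3).

*Inferential results.*

(a) *Normal approximation for all bounded outcomes.* A leave-one-out correction of Lin's estimator is approximately a scale mixture of normals, with an explicit variance that may remain random (Theorem 4.1).

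(b) *Confidence intervals.* An observable variance estimator gives uniformly valid intervals (Corollary 4.2). To our knowledge, these are the first feasible, asymptotically normal randomization intervals for the interpolator that do not assume convergence of the fit.

**Table 1.** Summary of results.

| Result | Classical counterpart | Implication |
|---|---|---|
| Proposition 2.1 | Consistency of Lin's estimator | Fails under interpolation |
| Theorem 3.3 | Concentration of the arm covariance | Operator-norm control in any dimension |
| Theorem 4.1 | Lin's limit theorem; Neyman's variance estimator | Inference for all bounded outcomes |
| Proposition 4.6 | Efficiency of adjustment | Role of benign overfitting |

**Remark 1.1 (Scope).** Our error bounds have the form $CN^{-c}$ with absolute constants. The exponent is small, and we have not computed it. We do not claim that adjustment by an interpolator always improves on the difference in means.

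### 1.3 Notation

Let $e_i$ be the $i$-th standard basis vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $A\subseteq[N]$, let $K/A=K_{A^cA^c}-K_{A^cA}K_{AA}^{-1}K_{AA^c}$ be the Schur complement. We abbreviate $A\cup\{k\}$ and $A\setminus\{k\}$ to $A\cup k$ and $A\setminus k$. For $g\in\mathbb R^N$, let $\bar g$ be its mean and $S^2(g)=N^{-1}\sum_i(g_i-\bar g)^2$. The positive and negative parts of $x$ are $x_+$ and $x_-$. The letter $C$ denotes absolute constants.

## 2 Lin's estimator under interpolation

### 2.1 Setting

Unit $i\in[N]$ has fixed potential outcomes $y_i(0),y_i(1)\in[-1,1]$ and effect $\tau_i=y_i(1)-y_i(0)$. The target is $\tau=N^{-1}\sum_i\tau_i$. The assignment $D\in\{0,1\}^N$ is uniform among vectors with $n_1$ ones and $n_0$ zeros. It is the only source of randomness. Write

$$\mathcal A_z=\{i:D_i=z\},\qquad \pi_z=n_z/N,\qquad s=\pi_0\pi_1,\qquad \xi_i=D_i-\pi_1 .$$

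Each unit has regularized covariates $w_i$ and possibly unregularized covariates $t_i$. On a training set $A$, the partially regularized interpolator minimizes $\|\beta_W\|$ subject to $w_k^\top\beta_W+t_k^\top\beta_T=y_k$ for $k\in A$. For $i\notin A$, define

$$v_i(A)=\min\Big\{\Big\|w_i-\sum_{k\in A}b_kw_k\Big\|^2:\ \sum_{k\in A}b_kt_k=t_i\Big\}\in[0,\infty].\tag{1}$$

The interpolator predicts $\sum_kb_ky_k$ at $i$, where $b$ is the minimizer. Indeed, $\beta_W$ has the form $\sum_kc_kw_k$ with $\sum_kc_kt_k=0$, and the optimal residual in (1) is orthogonal to all such vectors. If (1) has no unique minimizer, we set the prediction to zero.

Three familiar fits are special cases.

(a) *Classical OLS:* $w_i=e_i$ and $t_i=(1,x_i)$. Here $v_i(A)-1$ is the out-of-sample leverage.

(b) *Ridge regression with penalty $\lambda\|\beta\|^2$ on the sum of squares:* $w_i=(x_i,\sqrt\lambda\,e_i)$ and $t_i=1$.

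(c) *High-dimensional OLS:* $w_i=x_i$ and $t_i=1$. Here $v_i(A)$ is the squared distance from $x_i$ to the affine hull of $\{x_k:k\in A\}$.

The $w_i$ enter only through inner products, so kernel versions are included.

Let $\hat y_i(z)$ be the prediction at $i$ from the training set $\mathcal A_z\setminus i$. It does not depend on $D_i$. When $t_i$ contains an intercept, Lin's estimator can be written as

$$\hat\tau_{\rm Lin}=\frac1N\sum_{i\in\mathcal A_1}\{y_i(1)-\hat y_i(0)\}+\frac1N\sum_{i\in\mathcal A_0}\{\hat y_i(1)-y_i(0)\}.$$

With centered covariates, this is the difference between the two fitted intercepts.

### 2.2 Inconsistency of the direct extension

**Proposition 2.1.** *There are populations with orthogonal covariate vectors, $\|x_i\|^2\in\{1,2\}$, $n_0=n_1$ and $\tau=0$, for which the estimator in case (c) satisfies $\hat\tau_{\rm Lin}\to1/6$ in probability.*

*Proof.* Let $x_i=\sqrt{k_i}\,e_i$ and $y_i(0)=0$. Give half of the units $(k_i,y_i(1))=(1,1)$ and the other half $(2,-1)$. Centering would not change the predictions, because the intercept is free. The treated fit chooses its intercept $\mu$ to minimize $\sum_{i\in\mathcal A_1}(y_i(1)-\mu)^2/k_i$, and it predicts $\mu$ at every control unit. Thus $\mu\to(1/2-1/4)/(3/4)=1/3$. The treated mean tends to zero, so $\hat\tau_{\rm Lin}\to1/6$. ∎

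### 2.3 A leave-one-out correction

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For a threshold $L\ge1$, define trimmed predictions, residuals and predicted effects by

$$a_i(z)=\hat y_i(z)\,\chi\Big(\frac{\hat y_i(0)}L\Big)\chi\Big(\frac{\hat y_i(1)}L\Big),\qquad r_i(z)=y_i(z)-a_i(z),\qquad d_i=a_i(1)-a_i(0).$$

Trimming switches off the adjustment for a unit whose predictions lie far outside the range of the outcomes. The corrected estimator is

$$\hat\tau=\bar d+\frac1{n_1}\sum_{i\in\mathcal A_1}r_i(1)-\frac1{n_0}\sum_{i\in\mathcal A_0}r_i(0).\tag{2}$$

If nothing is trimmed, rearranging gives $\hat\tau=\hat\tau_{\rm Lin}+\pi_0\tilde\varepsilon_1-\pi_1\tilde\varepsilon_0$, where $\tilde\varepsilon_z$ is the mean leave-one-out residual in arm $z$. These residuals have closed forms (Shen et al., 2023; Yang and Shen, 2024). In all cases,

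$$\hat\tau-\tau=\frac1N\sum_i\xi_im_i,\qquad m_i=\frac{r_i(1)}{\pi_1}+\frac{r_i(0)}{\pi_0}.\tag{3}$$

Apart from the trimming, (2) is the leave-one-out estimator of Wager et al. (2016) and Wu and Gagnon-Bartsch (2018). Abadie et al. (2025) study a related ridge adjustment. Our contribution is its distribution theory when the fits do not converge.

## 3 The geometry of random subsamples

### 3.1 Setting

Our one assumption involves only the covariates and the arm sizes.

**Assumption 3.1 (Comparable distances, with parameter $M$).** There are an integer $\ell$ with $N/M\le\ell\le\min(n_0,n_1)$ and numbers $\underline v_0,\underline v_1>0$ with the following property. For $z=0,1$, let $A_-$ and $A_+$ be uniformly random sets of sizes $n_z-\ell$ and $n_z+\ell$. Then each of

$$\max_{i\notin A_-}v_i(A_-)\le M\underline v_z,\qquad \min_{i\in A_+}v_i(A_+\setminus i)\ge\underline v_z$$

holds with probability at least $1-N^{-20}$.

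For classical OLS, it suffices to bound the leverages in a slightly smaller sample. The next result covers high-dimensional designs.

**Proposition 3.2.** *Let $t_i=1$, or let $t_i$ be absent, and let $n_*=\min(n_0,n_1)\ge2$.*

*(a) Fixed covariates: if $K=(w_i^\top w_k)$ is invertible, Assumption 3.1 holds with*
$$M=\max\Big\{3N/n_*,\ 4\max_iK_{ii}\cdot\max_i(K^{-1})_{ii}\Big\}.$$
*For ridge regression, the second entry is at most $4(1+\max_i\|x_i\|^2/\lambda)$, whatever the covariates.*

*(b) Gaussian covariates: let the $w_i$ be independent $\mathsf N(0,\Sigma)$ draws. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $\operatorname{tail}(k)=\sum_{j>k}\lambda_j$. If $\sqrt N\le\ell\le n_*/2$ and $N$ is large, then with probability at least $1-1/N$ the population satisfies Assumption 3.1 with*
$$M=\frac N\ell+C\log N\,\max_z\frac{\operatorname{tail}(n_z/4)}{\operatorname{tail}(n_z+2\ell)}.$$

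We will allow $M$ to be a small power of $N$. Part (b) then covers power-law spectra, spiked spectra with arbitrarily large spikes, and isotropic designs whose dimension exceeds both arm sizes by a slowly vanishing fraction.

Part (a) covers Laplace kernel interpolation at points drawn from a bounded density in a sufficiently large fixed dimension $d$. The points are $N^{-3/d}$-separated with high probability, and the smallest eigenvalue of $K$ is at least a constant multiple of the separation (Wendland, 2005, Chapter 12). Hence $M=O(N^{3/d})$ for arms of comparable size.

### 3.2 The sweep matrix

Section A.1 reduces all our results to the case where $K$ is positive definite and $t_i$ is absent. In that case the algebra of least squares is recorded by the sweep matrix (Goodnight, 1979) and an associated vector. With blocks indexed by $A$ and $A^c$, these are

$$B(A)=\begin{pmatrix}-K_{AA}^{-1}&K_{AA}^{-1}K_{AA^c}\\ K_{A^cA}K_{AA}^{-1}&K/A\end{pmatrix},\qquad u(A)=\begin{pmatrix}K_{AA}^{-1}y_A\\ y_{A^c}-K_{A^cA}K_{AA}^{-1}y_A\end{pmatrix}.$$

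The diagonal entry $B_{ii}$ is $v_i(A)$ for $i\notin A$ and $-1/v_i(A\setminus i)$ for $i\in A$. The residual at $i$ from the training set $A\setminus i$ is

$$u_i\quad(i\notin A),\qquad -u_i/B_{ii}\quad(i\in A).\tag{4}$$

Adding or removing a unit $j$ is called a sweep. It replaces $B_{jj}$ by $-1/B_{jj}$, and for $i,k\ne j$ it acts by

$$B_{ik}\mapsto B_{ik}-B_{ij}B_{jk}/B_{jj},\qquad u_i\mapsto u_i-B_{ij}u_j/B_{jj}.\tag{5}$$

Assumption 3.1 concerns only diagonal entries. Random sampling turns it into a bound on the whole matrix.

**Theorem 3.3.** *Let Assumption 3.1 hold with $M\le N^{1/4}$, and let $N$ be large. Fix $z$ and rescale $K$ so that $\underline v_z=1$. If $A$ is uniformly random with a fixed size within $\ell/4$ of $n_z$, then*
$$\|B(A)\|\le CM^4\log^2N$$
*with probability at least $1-N^{-18}$.*

The bound does not involve the condition number of $K$. The proof applies a Nyström-type estimate, in the manner of Gittens (2011), to both a Gram matrix and its inverse.

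## 4 Statistical results

### 4.1 Setting

For a function $g$ on $\{0,1\}^N$, let $\Delta_kg$ be its value with $D_k=1$ minus its value with $D_k=0$. The constants $n_z$ and $\pi_z$ are held fixed in this operation. Define

$$V=\frac{S^2(r(1))}{\pi_1}+\frac{S^2(r(0))}{\pi_0}-S^2(r(1)-r(0))+I,\qquad I=\frac{s^2}N\sum_{i\ne k}\Delta_km_i\,\Delta_im_k .\tag{6}$$

The first three terms are Neyman's formula applied to the prediction errors, and they sum to $sS^2(m)$. The term $I$ records that units $i$ and $k$ each help to predict the other.

To estimate $I$, let $\eta_{ik}=m_i-m_i^{(\sim k)}$, where $m_i^{(\sim k)}$ is computed after deleting unit $k$ from the data. The outcomes of unit $i$ cancel, so $\eta_{ik}$ is observable. It can be computed from (5) without refitting. Put

$$\hat I=\frac1N\sum_{i\ne k}\xi_i\xi_k\eta_{ik}\eta_{ki},\qquad \hat\Gamma=\frac1{n_1}\sum_{i\in\mathcal A_1}r_i(1)(d_i-\bar d)-\frac1{n_0}\sum_{i\in\mathcal A_0}r_i(0)(d_i-\bar d).$$

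Let $\hat S_z^2$ be the variance of $r_i(z)$ within arm $z$, with divisor $n_z$. Our variance estimator is

$$\hat V=\frac{\hat S_1^2}{\pi_1}+\frac{\hat S_0^2}{\pi_0}-\max_{|\theta|\le1}\big\{2\theta\hat\Gamma-\theta^2S^2(d)\big\}+\hat I .\tag{7}$$

The third term removes the part of $S^2(r(1)-r(0))$ that $d$ explains, in the spirit of Li and Ding (2020).

### 4.2 Normal approximation and variance estimation

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 3.1 hold with $1\le L\le M\le N^c$. Then, for all potential outcomes in $[-1,1]$:*

*(a) Normal approximation: let $Z\sim\mathsf N(0,1)$ be independent of $D$. If $h:\mathbb R^2\to\mathbb R$ and its derivatives up to order four are bounded by one, then*
$$\Big|\mathbb E\,h\big(\sqrt N(\hat\tau-\tau),V\big)-\mathbb E\,h\big(\sqrt{V_+}\,Z,V\big)\Big|\le CN^{-c}.$$

*(b) Variance estimation: let $G=\min_{0\le\theta\le2}S^2\big((\tau_i-\theta d_i)_{i\le N}\big)$. With probability at least $1-CN^{-c}$,*
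$$|\hat I-I|+|\hat V-V-G|\le N^{-c}.$$

The gap $G$ is nonnegative. It never exceeds Neyman's gap, which is the variance of the $\tau_i$, and so it vanishes under constant effects.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, put $\nu=N^{-c/13}$. Let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.*

*(a) We have $\sup_x\big|\mathbb P\{\sqrt N(\hat\tau-\tau)\le x\sqrt{V_+}\}-\mathbb P(Z\le x)\big|\le C\nu+\mathbb P(V<\nu)$.*

*(b) The interval $\hat\tau\pm z_{\alpha/2}\{\max(\hat V,\nu)/N\}^{1/2}$ covers $\tau$ with probability at least $1-\alpha-C\nu$.*

*(c) If the effects are constant and $\mathbb P(V<\nu)\to0$, its coverage tends to $1-\alpha$.*

The floor $\nu$ only guards against a degenerate variance. Part (b) holds with any larger floor.

Consider ridge or kernel ridge regression with arms of comparable size and $\lambda\ge N^{-c/2}\max_i\|x_i\|^2$. By Proposition 3.2(a), the interval is then asymptotically valid uniformly over *every* covariate matrix and *every* set of bounded outcomes.

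The covariance terms behind $I$ appear in the variance formula of Wu and Gagnon-Bartsch (2018), who argue that they are typically negligible. Fava (2026) proves limit theorems for cross-fitting under a locality condition. In our setting the required control of the fit is derived from the covariates.

### 4.3 Three examples

In each example $t_i$ is absent, and the $\sigma_i\in\{-1,1\}$ sum to zero.

**Example 4.3 (The term $I$ is needed).** Group the units into pairs. Let the $w_i$ be unit vectors with inner product $b\in(0,1)$ within pairs and zero otherwise. Let $y_i(0)=y_i(1)=\sigma_i$, with a common sign in each pair. For partners, $s\Delta_km_i=-b\sigma_i(\pi_0-\pi_1)$. Hence $I=b^2(\pi_0-\pi_1)^2$, which does not vanish for unequal arms.

**Example 4.4 (The variance can remain random).** Let $n_0=n_1$, $y_i(0)=0$ and $y_i(1)=\sigma_i$. Take $w_1=e_1+N^{-1/2}\sum_{j\ge2}\sigma_je_j$ and $w_j=e_j$ for $j\ge2$, so that $M$ is bounded. For $j\ge2$, the prediction $\hat y_j(1)$ is $-\sigma_j/3+o(1)$ if unit 1 is treated, and zero otherwise. With $L$ fixed, $V$ therefore approaches $16/9$ or $1$, each with probability one half. The unstudentized estimator is not asymptotically normal. Also $\hat y_1(1)\sim\sqrt N/2$, so without trimming one unit would contribute to (3) at leading order.

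**Example 4.5 (The assumption cannot be dropped).** Let $n_0=n_1$ and $y_i(0)=0$. Split the units into halves $U$ and $U'$, each with balanced signs.

- For $i\in U$, take $w_i=\varepsilon e_i$ and $y_i(1)=\sigma_i$.
- For $j\in U'$, take $w_j=e_j+\varepsilon\sigma_jN^{-1/2}\sum_{i\in U}e_i$ and $y_j(1)=0$.

As $\varepsilon\to0$, the treated predictions tend to zero on $U$ and to $\sigma_jN^{-1/2}\sum_{i\in U}\xi_i\sigma_i$ on $U'$, and $I\to0$. Suppose $\varepsilon\to0$ fast enough as $N\to\infty$. Then the studentized estimator converges to
$$\frac{Z_1-\phi Z_2}{\sqrt{1+\phi^2}},\qquad \phi=\frac{Z_1}{\sqrt8}\,\chi\Big(\frac{Z_1}{\sqrt8L}\Big),$$
where $Z_1,Z_2$ are independent standard normals. Its second moment is $1+\mathbb E\{(Z_1^2-1)/(1+\phi^2)\}$, which is below one for large $L$. The limit is therefore not standard normal.

### 4.4 Connections with benign overfitting

Let $b_{ik}$ be the weight of unit $k$ in the prediction $\hat y_i(D_k)$, and put $\Omega=N^{-1}\sum_{i\ne k}b_{ik}^2$. If independent noise of unit variance were added to the outcomes, $\Omega$ would be the average prediction variance, summed over the arms. Overfitting of noise is benign when $\Omega\to0$, and tempered when $\Omega$ stays bounded without vanishing.

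**Proposition 4.6.** *Under the conditions of Theorem 4.1:*

*(a) With probability at least $1-CN^{-14}$, we have $|\hat I|\le C(L/s)^2\Omega$ and $\hat V\le C(L/s)^2(1+\Omega)$.*

*(b) For every $x>0$, $\mathbb P(\Omega>x)\le CM^5/x+CN^{-14}$.*

Suppose $M$ is bounded. Then overfitting is at worst tempered, and the interval has length $O_P(N^{-1/2})$ even if the predictions are inconsistent.

Suppose in addition that $\Omega\to0$ and $N^{-1}\sum_i\{\hat y_i(z)-\mu_i(z)\}^2\to0$ in probability, for deterministic $\mu_i(z)\in[-1,1]$. Then $I\to0$, and (6) reduces to Neyman's formula for $y_i(z)-\mu_i(z)$. This is the variance attained by an oracle that adjusts with $\mu$.

## 5 Conclusion

Interpolation can destroy the consistency of Lin's estimator, but randomization inference survives a leave-one-out correction. A condition on the covariates alone gives valid intervals for all bounded outcomes, and the quality of the predictions determines their length. Natural next questions are the optimal rate in Theorem 4.1, the extension to heavy-tailed outcomes, and the behavior at the interpolation threshold itself.

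## References

Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.

Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.* 117.

Bloniarz, A., Liu, H., Zhang, C.-H., Sekhon, J. and Yu, B. (2016). Lasso adjustments of treatment effect estimates in randomized experiments. *Proc. Natl. Acad. Sci.* 113.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Gittens, A.  (2011). The spectral norm error of the naive Nyström extension. arXiv:1110.5305.

Goodnight, J. (1979). A tutorial on the SWEEP operator. *Amer. Statist.* 33.

Guo, K. and Basse, G. (2023). The generalized Oaxaca–Blinder estimator. *J. Amer. Statist. Assoc.* 118.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

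Last, G., Molchanov, I. and Schulte, M. (2024). Normal approximation of Kabanov–Skorohod integrals on Poisson spaces. *J. Theoret. Probab.* 37.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Li, X. and Ding, P. (2020). Rerandomization and regression adjustment. *J. R. Stat. Soc. B* 82.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.

Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.* 53.

Nourdin, I., Nualart, D. and Peccati, G. (2016). Quantitative stable limit theorems on the Wiener space. *Ann. Probab.* 44.

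Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Shen, D., Song, D., Ding, P. and Sekhon, J. (2023). Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769.

Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. Preprint.

Song, D. (2026). Design-based finite-sample analysis for regression adjustment. *AISTATS*; arXiv:2511.15161.

Tropp, J. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

Wu, E. and Gagnon-Bartsch, J. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.* 42.

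Yang, L. and Shen, D. (2024). Algebraic and statistical properties of the partially regularized ordinary least squares interpolator. arXiv:2411.06593.

---

# Supplementary Material

Section A proves the geometric results. Section B bounds the effect of one assignment on statistics of the sweep matrix. Section C proves the statistical results. Except in Proposition 3.2(a), we may assume that $N$ exceeds an absolute constant.

## A Deferred proofs from Section 3

### A.1 Preliminaries

The distance $v_i(A)$ is nonincreasing in $A$. By nesting random sets, the first bound in Assumption 3.1 extends to uniform sets of every size at least $n_z-\ell$. The second extends to every size at most $n_z+\ell$.

We also use the following union bound. Suppose a property fails with probability at most $\delta$ for uniform sets of each size within three of $a$. By symmetry, it fails somewhere within Hamming distance three of a uniform $a$-set with probability at most $N^3\delta$.

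*Reduction to a positive definite Gram matrix.* Replace $(w_i,t_i)$ by the single regularized vector $(w_i,\varsigma^{-1/2}e_i,\varsigma^{1/2}t_i)$. The resulting Gram matrix is positive definite, and (1) becomes a penalized version of the original problem. As $\varsigma\to\infty$, its value tends to $v_i(A)$. Its minimizer converges to the original minimizer whenever the latter is unique.

Uniqueness holds if $v_i(A)<\infty$ and $v_k(A\setminus k)>0$ for all $k\in A$. By the observations above, this is true for all sets within distance two of either arm, except with probability $N^{-14}$. On that event, every statistic in Section 4 is the limit of its penalized version. For large $\varsigma$, the penalized covariates satisfy Assumption 3.1 with $2M$.

It therefore suffices to prove the results of Section 4 for positive definite $K$ and absent $t_i$.

### A.2 Proof of Proposition 3.2

(a) Take $\ell=\lfloor n_*/2\rfloor$. Dropping the constraint in (1) and enlarging $A$ gives $v_i(A)\ge1/(K^{-1})_{ii}$. Putting weight one on a single unit gives $v_i(A)\le4\max_kK_{kk}$. For ridge regression, $K\succeq\lambda I$.

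(b) Write $n=n_z$, and fix a set $A$ of size $a$ and a unit $i\notin A$.

First let $a=n+\ell-1$. Then $v_i(A)$ is at least the squared distance from $w_i$ to an independent subspace of dimension at most $a$. By eigenvalue interlacing, it stochastically dominates
$$\sum_{j>a}\min(\lambda_j,\lambda_{n+2\ell})Z_j^2,$$
where the $Z_j$ are independent standard normals. The weights sum to at least $\ell\lambda_{n+2\ell}+\operatorname{tail}(n+2\ell)$. The lower tail bound for weighted chi-squared sums gives $v_i(A)\ge\operatorname{tail}(n+2\ell)/2$, except with probability $e^{-\ell/16}$.

Next let $a=n-\ell\ge n/2$. Choose the weights $b$ of least norm that match the intercept and the first $\lfloor n/4\rfloor$ principal scores of unit $i$. The smallest singular value bound for a rectangular Gaussian matrix gives $\|b\|\le C$, except with probability exponentially small in $n$. Given $b$, the residual in (1) is Gaussian, and its covariance has trace $(1+\|b\|^2)\operatorname{tail}(n/4)$. Hence $v_i(A)\le C\operatorname{tail}(n/4)\log N$, except with probability $N^{-25}$.

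Take a union bound over $i$. Then apply Markov's inequality to the conditional failure probability given the covariates. ∎

### A.3 Proof of Theorem 3.3

We use the matrix Chernoff bound (Tropp, 2011, Theorem 2.2) in the following form. Sample without replacement from a finite family of positive semidefinite matrices of dimension at most $N$ and norm at most $R$. If the sum has mean $\theta I$, then it dominates $\theta I/2$, except with probability $Ne^{-\theta/(8R)}$.

**Lemma A.1.** *Let $H$ be positive definite of order $k\le N$, with diagonal entries at most one. Let $U$ be a uniform subset of size $\theta k$. Then $\|H/U\|\le400\theta^{-1}\log N$, except with probability $N^{-24}$.*

*Proof.* Put $\gamma=400\theta^{-1}\log N$. Since $\|H\|\le k$, we may assume $\gamma\le k$. Write $H$ as the Gram matrix of vectors $x_i\in\mathbb R^k$, and let $\Sigma=\sum_ix_ix_i^\top$. The matrices
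$$(\Sigma+\gamma I)^{-1/2}\big(x_ix_i^\top+\gamma I/k\big)(\Sigma+\gamma I)^{-1/2}$$
sum to $I$ and have norm at most $2/\gamma$. Hence, with the stated probability,
$$\sum_{i\in U}x_ix_i^\top+\theta\gamma I\succeq\frac\theta2(\Sigma+\gamma I).$$
Every unit vector $x$ orthogonal to $\{x_i:i\in U\}$ then satisfies $x^\top\Sigma x\le\gamma$. The matrix $H/U$ is the Gram matrix of the projections of the remaining $x_i$ onto this orthogonal complement, so the claim follows. ∎

*Proof of the theorem.* Let $n=n_z$ and $\gamma=800M\log N$. Each of the next two bounds fails with probability at most $2N^{-20}$.

A uniform set of size at least $n-\ell/2$ can be written as $A=R\cup U$. Here $R$ is uniform of size $n-\ell$, and $U$ is uniform in $R^c$. The diagonal of $K/R$ is at most $M$, and $K/A=(K/R)/U$. Lemma A.1 gives $\|K/A\|\le\gamma M$.

A uniform set of size at most $n+\ell/2$ can be written as $A=R\setminus U$. Here $R$ is uniform of size $n+\ell$, and $U$ is uniform in $R$. The diagonal of $K_{RR}^{-1}$ is at most one, and $K_{AA}^{-1}=(K_{RR}^{-1})/U$. Lemma A.1 gives $\|K_{AA}^{-1}\|\le\gamma$.

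Now take $A$ as in the theorem. Split it at random into at most $5M$ blocks of size at most $\ell/4$. For a block $U$, block inversion gives
$$B(A)_{A^cU}=\{K/(A\setminus U)\}_{A^cU}\,(K_{AA}^{-1})_{UU}.$$
The set $A\setminus U$ is uniform, so this matrix has norm at most $\gamma^2M$. Summing over the blocks and adding the two diagonal blocks proves the theorem. ∎

## B Local statistics of the sweep matrix

### B.1 Context

From now on, $a\lesssim b$ means $|a|\le(M\log N)^Cb$, and $O(\cdot)$ has the same meaning. Let $B^z$ and $u^z$ be the sweep matrix and vector of arm $z$, formed from $K/\underline v_z$ and $y(z)$. Let $\Lambda$ be the bound in Theorem 3.3.

Call $D$ *regular* if, in both arms, every set within Hamming distance two has a sweep matrix of norm at most $\Lambda$. Call $D$ *good* if it and all its single flips are regular.

By Theorem 3.3 and Section A.1, $D$ is good except with probability $N^{-14}$. This holds under complete randomization with any treated count within $\ell/8$ of $n_1$. By Hoeffding's inequality, it also holds for independent Bernoulli($\pi_1$) assignments. Every quantity that we integrate below is $O(N^6)$ on the whole cube, so assignments that are not good contribute negligibly.

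Put
$$\kappa_{ik}=|B^0_{ik}|+|B^1_{ik}|,\qquad \rho_i=1+|u_i^0|+|u_i^1|,\qquad q_i=(B_{ii}^z,u_i^z)_{z=0,1},\qquad \mathbf B_{ik}=(B^0_{ik},B^1_{ik}).$$
At a regular $D$,
$$\sum_k\kappa_{ik}^2\lesssim1,\qquad\sum_i\rho_i^2\lesssim N.\tag{8}$$
Moreover, diagonal entries have modulus in $[\Lambda^{-1},\Lambda]$ before and after one sweep, because a further sweep inverts them. An individual $\rho_i$ can be of order $\sqrt N$, as in Example 4.4.

**Definition B.1.** Consider functions of $D$ that are $O(1)$ on the whole cube.

- A *vertex term* at $i$ equals $\Phi(D_i,q_i)$ at regular $D$.
- A *pair term* at $(i,k)$ equals $\Psi(D_i,D_k,q_i,q_k,\mathbf B_{ik})$ at regular $D$, where $\Psi$ and its gradient vanish at $\mathbf B_{ik}=0$.

We require $\Phi$, $\Psi$ and their derivatives up to order four in the continuous arguments to be $O(1)$ everywhere. A *local family* has the form $g_i=\Phi_i+\sum_{k\ne i}\Psi_{ik}$. Its sum $Q=\sum_ig_i$ is a *local statistic*.

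A family $(g_i)$ is *admissible* if $g_i=c_i+\gamma_i(\hat y_i(0),\hat y_i(1))$. Here the $c_i$ are constants of size $O(1)$, and each $\gamma_i$ has support radius and $C^4$ norm $O(1)$. The family is *compact* if every $c_i$ is zero. The families $r(z)$, $d$ and $m$ are admissible, as are their products.

For admissible $g$, let $\eta^g_{ik}(z)$ be the value of $g_i$ with $k$ placed in arm $z$, minus its value with $k$ deleted. It depends on neither $D_i$ nor $D_k$, and $\Delta_kg_i=\eta^g_{ik}(1)-\eta^g_{ik}(0)$.

### B.2 Two lemmas

**Lemma B.2.** *Let $g$ and $h$ be admissible. Then $g_i$ is a vertex term and $\eta^g_{ik}(z)\eta^h_{ki}(z')$ is a pair term. At regular $D$, the value $g_i-c_i$ vanishes unless $\rho_i\lesssim1$, and the product vanishes unless $\rho_i+\rho_k\lesssim1$.*

*Proof.* The vanishing of $g_i-c_i$ follows from (4).

For the product, fix an arm and let $A$ be that arm with $i$ and $k$ removed. Let $x$ and $x'$ be the residuals of $i$ and $k$ from $A$. Adding $k$ changes the first to $x-bx'$, and adding $i$ changes the second to $x'-b'x$. Both $b$ and $b'$ are entries of nearby sweep matrices, so
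$$|b|,|b'|\le\Lambda,\qquad 1-bb'=v_i(A\cup k)/v_i(A)\ge\Lambda^{-2}.$$
If the product is nonzero, then one of $x,\ x-bx'$ is $O(1)$, and so is one of $x',\ x'-b'x$. Solving each of the four linear systems gives $x,x'\lesssim1$. This holds in both arms, so $\rho_i+\rho_k\lesssim1$.

Next, replace the reciprocal in (4) and (5) by a smooth function with derivatives $O(1)$ that equals $1/x$ for $|x|\ge\Lambda^{-1}$. Nothing changes at regular $D$. Then $g_i$ is a smooth function of $(D_i,q_i)$. Moving or deleting $k$ takes at most one sweep in each arm, so $\eta^g_{ik}(z)$ is a smooth function of $(D_i,D_k,q_i,q_k,\mathbf B_{ik})$. It vanishes at $\mathbf B_{ik}=0$, where the sweep leaves $q_i$ unchanged. The product therefore vanishes to second order there.

All derivatives grow at most polynomially in $\Lambda$ and the arguments. By the vanishing statements, we may multiply $g_i-c_i$ and the product by smooth cutoffs of radius $O(1)$ without changing their values at regular $D$. This gives the required global bounds. ∎

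**Lemma B.3.** *Let $g$ be a local family with sum $Q$, and let $D$ be good. Let $J$ be any set of indices on which $\rho_j\lesssim1$.*

*(a) We have $g_i\lesssim1$ and $\sum_{i\ne j}(\Delta_jg_i)^2\lesssim N$.*

*(b) We have $\sum_j|\Delta_jQ|\lesssim N$ and $\sum_{j\in J}(\Delta_jQ)^2\lesssim N$.*

*(c) If the $g_i$ are vertex terms and $x_j\lesssim1$, then $\sum_i\big(\sum_{j\in J\setminus i}x_j\Delta_jg_i\big)^2\lesssim N$.*

*Proof.* Flip $D_j$. By (5), for $i,k\ne j$, the vector $q_i$ moves by $O(\zeta_i)$, where $\zeta_i=\kappa_{ij}\rho_j$. The vector $\mathbf B_{ik}$ moves by $O(\kappa_{ij}\kappa_{jk})$. Along the segment joining its two values, it is $O(\bar\kappa_{ik})$, where $\bar\kappa_{ik}=\kappa_{ik}+\kappa_{ij}\kappa_{jk}$. By (8),
$$\sum_k\bar\kappa_{ik}^2\lesssim1,\qquad\sum_i\zeta_i^2\lesssim\rho_j^2 .$$
Since $\Psi_{ik}$ vanishes to second order, any derivative of order at most two that involves $a$ differentiations in $\mathbf B_{ik}$ is $O(\|\mathbf B_{ik}\|^{2-a})$.

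(a) First, $|g_i|\lesssim1+\sum_k\kappa_{ik}^2\lesssim1$. The term $\Psi_{ij}$ is $O(\kappa_{ij}^2)$ at both assignments, because the sweep changes $B_{ij}$ to $\pm B_{ij}/B_{jj}$. The mean value theorem and the Cauchy–Schwarz inequality give
$$|\Delta_jg_i|\lesssim\zeta_i+\sum_k\big\{\bar\kappa_{ik}^2(\zeta_i+\zeta_k)+\bar\kappa_{ik}\kappa_{ij}\kappa_{jk}\big\}\lesssim\zeta_i+\sum_k\bar\kappa_{ik}^2\zeta_k .$$
The symmetric matrix $(\bar\kappa_{ik}^2)$ has row sums $O(1)$, and hence norm $O(1)$. Thus $\sum_{i\ne j}(\Delta_jg_i)^2\lesssim\rho_j^2$ for each $j$. Sum over $j$ using (8).

(b) The terms of $Q$ that involve the index $j$ total $O(1)$ at both assignments. Expand the others to first order. The remainders total
$$O\Big(\sum_i\zeta_i^2+\sum_{i,k}\big\{\bar\kappa_{ik}^2(\zeta_i+\zeta_k)^2+\kappa_{ij}^2\kappa_{jk}^2\big\}\Big)=O(\rho_j^2).$$
Let $h^z$ and $H^z$ be the gradients of the full sum with respect to $u^z$ and $B^z$ at $D$. They do not depend on $j$, and they satisfy $h_i^z\lesssim1$ and $H^z_{ik}\lesssim\kappa_{ik}$. Extending the first-order expansion formally to the terms involving $j$ adds $O(\rho_j)$. Therefore
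$$\pm\Delta_jQ=\sum_z\frac{u_j^z(B^zh^z)_j+(B^zH^zB^z)_{jj}}{B_{jj}^z}+O(\rho_j^2).$$
Put $\omega_j=\sum_z\{|(B^zh^z)_j|+|(B^zH^zB^z)_{jj}|\}$. The operator norm bound gives
$$\sum_j\omega_j^2\lesssim\sum_z\big(\|h^z\|^2+\|H^z\|_F^2\big)\lesssim N .$$
Since $|\Delta_jQ|\lesssim\rho_j(\rho_j+\omega_j)$, both claims follow from (8).

(c) The same expansion gives
$$\Delta_jg_i=\pm\sum_z\frac{\partial\Phi_i}{\partial u_i^z}\,B^z_{ij}\,\frac{u_j^z}{B_{jj}^z}+O(\kappa_{ij}^2\rho_j^2),$$
with a sign that depends only on $j$. Multiply by $x_j$ and sum over $j\in J\setminus i$. Up to an error $O(1)$, the result is a combination, with coefficients $O(1)$, of the $i$-th entries of $B^0x^0$ and $B^1x^1$. Here $x^0$ and $x^1$ are vectors with entries $O(1)$ that do not depend on $i$. The operator norm bound completes the proof. ∎

## C Deferred proofs from Section 4

### C.1 Integration by parts

Let $\mathbb E_B$ denote expectation under independent Bernoulli($\pi_1$) assignments, so that $\mathbb E_B[\xi_kF]=s\,\mathbb E_B[\Delta_kF]$. For families in which $g_i$ and $h_i$ do not depend on $D_i$, define
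$$\delta(g)=\frac1{\sqrt N}\sum_i\xi_ig_i,\qquad \langle g,h\rangle=\frac sN\sum_ig_ih_i+\frac{s^2}N\sum_{i\ne k}\Delta_kg_i\,\Delta_ih_k .$$
Applying the identity twice gives
$$\mathbb E_B\,\delta(g)^2=\mathbb E_B\langle g,g\rangle\le\|g\|_*^2:=\frac1N\,\mathbb E_B\Big\{\sum_ig_i^2+\sum_{i\ne k}(\Delta_kg_i)^2\Big\}.\tag{9}$$
Also $\mathbb E_B|\langle g,h\rangle|\le\|g\|_*\|h\|_*$. By Lemma B.3(a), local families have $\|g\|_*\lesssim1$.

The quantity $\delta(g)$ is a discrete Skorohod integral. Repeated integration by parts and Gaussian interpolation are established tools for such integrals (Nourdin et al., 2016; Last et al., 2024). Section B supplies the estimates that make them work here.

**Lemma C.1.** *There is an absolute $c_1\in(0,1/4)$ with the following property. Let $g,g^1,g^2$ be admissible, and let $Q$ be a pair of local statistics. Suppose $f(x_1,x_2,q)$, $\partial_{x_1}f$ and $\partial_{x_2}f$ are bounded by one and 1-Lipschitz. Let $F,F_1,F_2$ be their values at $(\delta(g^1),\delta(g^2),Q/N)$. Then*
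$$\mathbb E_B[\delta(g)F]-\sum_{a=1}^2\mathbb E_B[\langle g,g^a\rangle F_a]\lesssim N^{-c_1}.$$

*Proof. Step 1: compact families.* Suppose $g,g^1,g^2$ are compact. We have
$$\mathbb E_B[\delta(g)F]=\frac s{\sqrt N}\sum_k\mathbb E_B[g_k\Delta_kF],$$
and Taylor's theorem gives
$$\Delta_kF=\sum_aF_a\Delta_k\delta(g^a)+O\Big(\sum_a\{\Delta_k\delta(g^a)\}^2+\frac{\|\Delta_kQ\|}N\Big).$$
Each $\sqrt N\delta(g^a)$ is a local statistic, and $g_k=0$ unless $\rho_k\lesssim1$. By Lemma B.3(b), the remainders contribute $O(N^{-1/2})$.

Next,
$$\sqrt N\,\Delta_k\delta(g^a)=g_k^a+\sum_{i\ne k}\xi_i\Delta_kg_i^a .$$
Let $D^i$ be $D$ with coordinate $i$ flipped. Since $\Delta_kg_i^a$ does not depend on $D_i$, a second integration by parts gives
$$\mathbb E_B[\xi_i\,\Delta_kg_i^a\,g_kF_a]=s\,\mathbb E_B\big[\Delta_kg_i^a\{\Delta_ig_k\,F_a+g_k(D^i)\,\Delta_iF_a\}\big].$$
Collecting terms,
$$\mathbb E_B[\delta(g)F]=\sum_a\mathbb E_B[\langle g,g^a\rangle F_a]+\frac{s^2}N\sum_a\sum_i\mathbb E_B[R_i^a\,\Delta_iF_a]+O(N^{-1/2}),$$
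where
$$R_i^a=\sum_{k\ne i}g_k\Delta_kg_i^a\pm\sum_{k\ne i}\Delta_ig_k\,\Delta_kg_i^a .$$
At good $D$, parts (a) and (c) of Lemma B.3 give $\sum_i(R_i^a)^2\lesssim N$.

We claim that $R_i^a=0$ unless $\rho_i\lesssim1$. For the second sum, this is Lemma B.2. A nonzero term in the first sum has $\rho_k\lesssim1$, and it has $g_i^a\ne0$ at $D$ or at $D^k$. Then (5) gives $\rho_i\lesssim1$.

Over such indices, Lemma B.3(b) gives $\sum_i(\Delta_iF_a)^2\lesssim1$. By the Cauchy–Schwarz inequality, the total error is $O(N^{-1/2})$.

*Step 2: general families.* For $H\ge2$, replace each constant $c_i$ in $g,g^1,g^2$ by
$$c_i\,\chi(\hat y_i(0)/H)\,\chi(\hat y_i(1)/H).$$
The new families are compact, except that their support radius is multiplied by $H$. All bounds above are polynomial in that radius. Step 1 therefore applies with error $O(H^CN^{-1/2})$.

Let $h$ be the difference between an old family and its replacement. At good $D$, we have $h_i\lesssim\rho_i/H$. By (4) and (5), we also have $\Delta_kh_i\lesssim\kappa_{ik}(\rho_i+\rho_k)/H$. Hence $\|h\|_*\lesssim1/H$ by (8).

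Now use (9), the Lipschitz bounds on $f$, and the bound $\langle g,g^a\rangle\lesssim1$ at good $D$. They show that the replacement changes each expectation in the lemma by $O(1/H)$. Taking $H=N^{c_1}$ with $c_1$ small enough proves the lemma. ∎

### C.2 Proof of Theorem 4.1

Extend every statistic to the cube by keeping the divisors $n_z$ fixed. Put $X=\delta(m)$ and $Y=\delta(1)=N^{-1/2}\sum_i\xi_i$. Then
$$X=\sqrt N(\hat\tau-\tau),\qquad V=\langle m,m\rangle-s\bar m^2,\qquad\langle m,1\rangle=s\bar m,\qquad\langle1,1\rangle=s .$$
By Lemma B.2, each of $\sqrt NX$, $N\langle m,m\rangle$ and $N\bar m$ is a local statistic. Moreover, $\bar m\lesssim1$ everywhere.

*Step 1: nearly fixed arm sizes.* Let $\epsilon=N^{-c_1/4}$. Let $\mathbb E_\epsilon$ denote expectation under the Bernoulli law reweighted by $\chi(Y/\epsilon)$. By the Berry–Esseen theorem, the normalizing constant is at least $\epsilon/C$.

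Let $f(x,v)$ and $\partial_xf$ be bounded and Lipschitz, with absolute constants. Apply Lemma C.1 twice with $(g^1,g^2)=(m,1)$:

- with $g=m$ and $F=\chi(Y/\epsilon)f(X,V)$;
- with $g=1$ and $\bar mF$ in place of $F$.

The Lipschitz constants are $O(\epsilon^{-2})$. When we subtract the two identities, the derivatives in $Y$ cancel. This leaves
$$\mathbb E_\epsilon\big[(X-\bar mY)f(X,V)-V\partial_xf(X,V)\big]\lesssim\epsilon^{-3}N^{-c_1}=\epsilon .$$
Under this law $|Y|\le2\epsilon$, so
$$\mathbb E_\epsilon\big[Xf(X,V)-V\partial_xf(X,V)\big]\lesssim\epsilon .\tag{10}$$

*Step 2: the variance is nearly nonnegative.* At good $D$ we have $V\lesssim1$. Taking $f=\arctan x$ in (10) therefore gives $\mathbb E_\epsilon|X|\lesssim1$. Taking $f=\min(v_-,1)\arctan x$, for which $xf\ge0$, gives
$$\mathbb E_\epsilon\frac{V_-\min(V_-,1)}{1+X^2}\lesssim\epsilon .$$
For $a\in(0,1)$, split according to whether $|X|>1/a$. This yields $\mathbb P_\epsilon(V<-a)\lesssim a+\epsilon a^{-4}$. With $a=\epsilon^{1/5}$ we obtain $\mathbb E_\epsilon V_-\lesssim\epsilon^{1/5}$. Thus (10) holds with the factor $V$ replaced by $V_+$, and with error $O(\epsilon^{1/5})$.

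*Step 3: Gaussian interpolation.* For $\theta\in[0,1]$, put
$$\Theta(\theta)=\mathbb E_\epsilon\,h\big(\theta X+\sqrt{(1-\theta^2)V_+}\,Z,\,V\big),\qquad f_\theta(x,v)=\mathbb E\,(\partial_xh)\big(\theta x+\sqrt{(1-\theta^2)v_+}\,Z,\,v\big).$$
Gaussian integration by parts gives
$$\Theta'(\theta)=\mathbb E_\epsilon\big[Xf_\theta(X,V)-V_+\partial_xf_\theta(X,V)\big].$$
By the heat equation and the four bounded derivatives of $h$, both $f_\theta$ and $\partial_xf_\theta$ are bounded and Lipschitz. Step 2 then gives
$$\mathbb E_\epsilon\,h(X,V)-\mathbb E_\epsilon\,h(\sqrt{V_+}\,Z,V)\lesssim\epsilon^{1/5}.\tag{11}$$

*Step 4: the variance estimator.* For an admissible family $g$,
$$\frac1{n_z}\sum_{i\in\mathcal A_z}g_i-\bar g=\pm\frac{\delta(g)}{\pi_z\sqrt N}.$$
By (9), this has Bernoulli $L^2$ norm $O(N^{-1/2})$. We use this bound for $r(z)$, $r(z)^2$ and $r(z)d$.

Let $W_{ik}=\xi_i\xi_k\eta_{ik}\eta_{ki}$, and let $\mathbb E_i$ average over $D_i$ alone. The factor $\xi_k\eta_{ik}$ does not depend on $D_i$, and $\mathbb E_k[\xi_k\eta_{ik}]=s\Delta_km_i$. Hence $\mathbb E_i\mathbb E_kW_{ik}=s^2\Delta_km_i\,\Delta_im_k$. Also
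$$W_{ik}-\mathbb E_i\mathbb E_kW_{ik}=\xi_i\Delta_iW_{ik}+\xi_k\Delta_k\mathbb E_iW_{ik}.$$
Therefore $\hat I-I=N^{-1/2}\delta(g)$, where
$$g_i=\sum_{k\ne i}\big(\Delta_iW_{ik}+\Delta_i\mathbb E_kW_{ki}\big).$$
This $g_i$ does not depend on $D_i$, and it is a sum of pair terms by Lemma B.2. So $\hat I-I$ also has Bernoulli $L^2$ norm $O(N^{-1/2})$. Under $\mathbb E_\epsilon$, all these differences have $L^1$ norm $O(N^{-1/2}/\epsilon)$.

Suppose we replace the arm averages in (7) by population averages, and $\hat I$ by $I$. The result is
$$V+\min_{|\theta|\le1}S^2\big(r(1)-r(0)-\theta d\big)=V+G,$$
because $r_i(1)-r_i(0)=\tau_i-d_i$. Formula (7) is Lipschitz in these averages, with constant $O(1)$. Hence $\hat V-V-G$ obeys the same $L^1$ bound.

*Step 5: complete randomization.* Following Hájek (1960), couple the two laws by treating initial segments of one uniform permutation. The two segment lengths differ by at most $2\epsilon\sqrt N$.

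Each step between them flips a uniformly chosen member of an arm. By Lemma B.3(b), such a step changes a local statistic by $O(1)$ in expected absolute value. Thus $X$ changes by $O(\epsilon)$ in $L^1$, and a local statistic divided by $N$ changes by $O(\epsilon N^{-1/2})$. Each of $V$, $\hat V$, $I$, $\hat I$ and $G$ is a Lipschitz function of statistics of the latter kind.

Both $h$ and $v\mapsto\mathbb E\,h(\sqrt{v_+}Z,v)$ are Lipschitz. Hence (11) and the bounds of Step 4 hold under complete randomization. Finally, choose $c$ so small that the factors $(M\log N)^C$ are absorbed when $M\le N^c$. Markov's inequality gives part (b). ∎

### C.3 Proof of Corollary 4.2

Let $E\subset\mathbb R^2$ be a Borel set, and let $E'$ be its $\nu^3$-neighborhood. There is a smooth function between the two indicators whose derivatives up to order four are at most $C\nu^{-12}$. Theorem 4.1(a) gives
$$\mathbb P\{(X,V)\in E\}\le\mathbb P\{(\sqrt{V_+}Z,V)\in E'\}+C\nu .\tag{12}$$

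For (a), apply (12) to $\{x\le x_0\sqrt v,\ v\ge\nu\}$ and to $\{x>x_0\sqrt v,\ v\ge\nu\}$. Passing to $E'$ changes the threshold for $Z$ by at most $C(1+|x_0|)\nu^2$. This changes the normal probability by at most $C\nu^2$.

For (b), Theorem 4.1(b) gives $\max(\hat V,\nu)\ge\max(V,\nu)/(1+\nu)$, except with probability $C\nu$. Apply (12) to
$$E=\Big\{(x,v):|x|>z_{\alpha/2}\sqrt{\max(v,\nu)/(1+\nu)}\Big\}.$$
The right side of (12) is then at most $\alpha+C\nu$.

For (c), we have $G=0$, so $\max(\hat V,\nu)/V\to1$ in probability. Now use (a). ∎

### C.4 Proof of Proposition 4.6

(a) Let $x_k$ be the residual of unit $k$ from its own arm with $i$ and $k$ removed, and define $x_i$ likewise. Deleting $k$ changes $\hat y_i(D_k)$ by $-b_{ik}x_k$. Hence
$$|\eta_{ik}|\le Cs^{-1}\min(L,|b_{ik}x_k|).$$
Suppose $\eta_{ik}\eta_{ki}\ne0$. The trimming forces $|x_k|\le3L+|b_{ki}x_i|$ and $|x_i|\le3L+|b_{ik}x_k|$.

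If both weights have modulus at most $1/2$, then $|x_i|,|x_k|\le6L$. Otherwise $b_{ik}^2+b_{ki}^2\ge1/4$. In either case,
$$|\eta_{ik}\eta_{ki}|\le C(L/s)^2(b_{ik}^2+b_{ki}^2).$$
Summing gives the bound on $\hat I$. The bound on $\hat V$ follows because the maximum in (7) is nonnegative.

(b) We use a conditioning argument in the style of correlation rounding (Raghavendra and Tan, 2012). Fix an arm of size $n$ and scale so that $\underline v_z=1$. Let $A_t$ consist of the first $t$ elements of a uniform permutation. Let $\mathcal E$ be the event that $K/A_{n-\ell}$ has diagonal entries at most $M$.

On $\mathcal E$, for $t\ge n-\ell$, formula (5) gives
$$\mathbb E\big[\operatorname{tr}(K/A_t)-\operatorname{tr}(K/A_{t+1})\mid A_1,\dots,A_t\big]=\frac1{N-t}\sum_{i,k\notin A_t}\frac{(K/A_t)_{ik}^2}{(K/A_t)_{kk}}\ge\frac{\|K/A_t\|_F^2}{NM}.$$
The initial trace is at most $NM$, and $\|K/A_t\|_F$ is nonincreasing in $t$. Summing over $t$ yields
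$$\mathbb E\big[\|K/A_t\|_F^2\,1_{\mathcal E}\big]\le\frac{N^2M^2}{\ell-1}\le CNM^3\qquad(t=n-2,\ n-1).$$

For $k$ in the arm, $b_{ik}=(K/A)_{ik}/(K/A)_{kk}$, where $A=\mathcal A_z\setminus\{i,k\}$. Except with probability $N^{-14}$, all these denominators are at least one and all numerators have modulus at most $M$.

Choose $(i,k)$ uniformly, separately for $i$ inside and outside the arm. Then $A$ is uniform of size $n-2$ or $n-1$, and $(i,k)$ is a uniform pair outside it. Since $N-n\ge N/M$,
$$\mathbb E\sum_{k\in\mathcal A_z}\sum_{i\ne k}\min\{(K/A)_{ik}^2,M^2\}\le CNM^5 .$$
Markov's inequality, applied to each arm, completes the proof. ∎
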